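# Optimal Gaussian Minorants in the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem in symmetric KL-divergence of Yao and Liu rests on a Gaussian minorant for the density of a normalized sum $W_n$. The mass of that minorant decays exponentially in $n$. We determine how far it can be improved for i.i.d. summands with finite variance whose density is bounded and has a Gaussian minorant. The mass of the largest Gaussian minorant converges to a positive limit, which we identify. Under further conditions on the moments, tails and Laplace transform, we find the exact asymptotics of $D_\infty(G\|W_n)$, the pointwise form of the reverse KL-divergence. For skewed summands with eventually monotone density $\exp(-(b+o(1))|x|^\beta)$, $0<\beta<1$, it tends to zero if and only if $\beta<1/2$. For every skewed summand with a moment of order greater than three, it is at least of order $(\ln n)^{3/2}/\sqrt n$, and we give the sharp constant.

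## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) with $\mathbb EX=0$, $\mathrm{Var}(X)=1$ and density $\rho$. By the Central Limit Theorem (CLT),

$$W_n=\frac{S_n}{\sqrt n},\qquad S_n=X_1+\dots+X_n,\tag{1.1}$$

converges in distribution to a standard Gaussian variable $G$. Stronger forms of the CLT compare the density $p_n$ of $W_n$ with the density $\phi$ of $G$. We ask how large a Gaussian function fits under $p_n$ on the whole line.

### 1.1. Entropic Central Limit Theorems

Barron (1986) [1] proved that $\mathrm{KL}(W_n\|G)=\int p_n\ln(p_n/\phi)$ tends to zero once it is finite. Bobkov, Chistyakov and Götze (2013, 2019) [3, 4] obtained rates and treated Rényi divergences of finite order. Bobkov and Götze (2024) [5] characterized the case of infinite order, namely $p_n\le(1+o(1))\phi$ uniformly on $\mathbb R$. These divergences penalize large values of $p_n/\phi$.

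Yao and Liu (2024) [14] considered the symmetric KL-divergence $\mathrm{KL}(W_n\|G)+\mathrm{KL}(G\|W_n)$, whose second term penalizes small values of $p_n/\phi$. They obtained the rate $O(\ln n/\sqrt n)$ for independent summands with bounded Fisher informations and bounded moments of some order above four, provided that more than a quarter of the densities have a common Gaussian minorant. They also gave faster rates under stronger moment conditions.

Write $g_v$ for the density of $\mathcal N(0,v)$. In the i.i.d. case their hypotheses imply the following one.

**Assumption 1.1.** The density $\rho$ is bounded, and $\rho\ge c_0g_{v_0}$ for some $c_0,v_0>0$.

Their control of the tail of $\mathrm{KL}(G\|W_n)$ starts from the consequence [14, Proposition A.1]

$$p_n\ge c_0^{\,n}\,g_{v_0},\tag{1.2}$$

which follows by convolving the minorants. We find the optimal mass in (1.2), and we study when the convergence of $\mathrm{KL}(G\|W_n)$ can be strengthened to a pointwise bound.

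### 1.2. Gaussian Minorants

**Definition 1.1.** Put

$$\kappa_n=\sup\{c:\ p_n\ge c\,g_v(\cdot-\mu)\text{ for some }\mu\in\mathbb R,\ v>0\},$$

$$L_n=D_\infty(G\|W_n)=\operatorname*{ess\,sup}_{x\in\mathbb R}\ \ln\frac{\phi(x)}{p_n(x)}.$$

Thus $\kappa_n$ is the largest weight of a Gaussian component in a mixture representation of the law of $W_n$, and $e^{-L_n}$ is the largest weight of a standard Gaussian component. Clearly

$$\mathrm{KL}(G\|W_n)\le L_n.\tag{1.3}$$

Let $K(s)=\ln\mathbb Ee^{sX}\in[0,\infty]$, and define $\sigma,\tau\in[0,\infty]$ by

$$\sigma^2=\inf_{s\ne0}\frac{2K(s)}{s^2},\qquad \tau^2=\sup\{v:\ p_m\ge c\,g_v\text{ for some }m\ge1,\ c>0\}.\tag{1.4}$$

**Theorem 1.1.** *Under Assumption 1.1,*

$$\lim_{n\to\infty}\kappa_n=\min\{1,\sigma,\tau\}\ \ge\ \sqrt{c_0v_0}.$$

*If $x^{-2}\ln\rho(x)$ has limits at $+\infty$ and at $-\infty$, the limit is $\min\{1,\sigma\}$.*

So the exponential loss in (1.2) disappears when the variance is chosen suitably. The standard Gaussian is more delicate. Integrating $p_n\ge e^{-L_n}\phi$ against $e^{s\sqrt n\,x}$ gives

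$$L_n\ge n\big(s^2/2-K(s)\big),\qquad s\in\mathbb R.\tag{1.5}$$

Suppose that $X$ is *skewed*, meaning $\mathbb EX^3\neq0$, and that $\mathbb Ee^{c|X|}<\infty$ for some $c>0$. Then $K(s)<s^2/2$ for small $s$ of one sign. Hence $L_n$ grows at least linearly, and $\lim\kappa_n<1$ under Assumption 1.1. For skewed summands, a pointwise bound therefore requires a heavy tail. The next theorem determines how heavy.

**Assumption 1.2.**

1. $K(s)>s^2/2$ for all $s\ne0$, and $\liminf_{|x|\to\infty}\rho(x)/\phi(x)>1$.
2. For an integer $k\ge3$ and some $\delta\in(0,1]$, we have $\mathbb E|X|^{k+\delta}<\infty$, $\mathbb EX^j=\mathbb EG^j$ for $j<k$, and $\lambda:=(\mathbb EX^k-\mathbb EG^k)/k!\ne0$.
3. Call the sign $\pm$ *deficient* if $(\pm1)^k\lambda<0$. For each deficient sign there are $B,y_0$ such that $\rho(\pm z)\le B\rho(\pm y)$ whenever $z\ge y\ge y_0$.

Part 3 holds for every density that is monotone near $\pm\infty$. Part 1 is discussed in Section 5.3. Define

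$$V_\pm(y)=\max\Big\{1,\ \ln\frac1{y^{k+1}\rho(\pm y)}\Big\},\qquad t_n^\pm=\inf_{y>0}\Big(\frac{V_\pm(y)}y+\frac y{2n}\Big).\tag{1.6}$$

**Theorem 1.2.** *Let Assumptions 1.1 and 1.2 hold.*

1. *Suppose that some sign is deficient, and let $t_n$ be the maximum of $t_n^\pm$ over the deficient signs. Then $t_n\to0$ and*
$$L_n\sim|\lambda|\,n\,t_n^k,\qquad 1-\kappa_n\sim|\lambda|\,t_n^{k-2}.$$
*In particular, $p_n\ge(1-o(1))\phi$ uniformly on $\mathbb R$ if and only if $nt_n^k\to0$.*
2. *Otherwise $k$ is even, $\lambda>0$, and $L_n\sim\lambda\,|\min_{\mathbb R}H_k|\,n^{1-k/2}$, where $H_k=(-1)^k\phi^{(k)}/\phi$ is the Hermite polynomial.*

**Corollary 1.1.** *Let Assumption 1.1 hold, let $\rho$ be monotone near $\pm\infty$, and let $\gamma=\mathbb EX^3\ne0$.*

1. *If $-\ln\rho(x)\sim(q+1)\ln|x|$ as $|x|\to\infty$, where $q>3$, then*
$$L_n\sim\frac{|\gamma|}6\,\frac{((q-3)\ln n)^{3/2}}{\sqrt n},\qquad 1-\kappa_n\sim\frac{|\gamma|}6\sqrt{\frac{(q-3)\ln n}n}.$$
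2. *If $-\ln\rho(x)\sim b|x|^\beta$ as $|x|\to\infty$, where $b>0$ and $0<\beta<1$, then*
$$L_n\sim\frac{|\gamma|}6\,C_{b,\beta}^3\,n^{\frac{2\beta-1}{2-\beta}},\qquad 1-\kappa_n\sim\frac{|\gamma|}6\,C_{b,\beta}\,n^{-\frac{1-\beta}{2-\beta}},$$
*with $C_{b,\beta}=\frac{2-\beta}{2-2\beta}\big(2b(1-\beta)\big)^{1/(2-\beta)}$. Consequently*
$$\lim_{n\to\infty}\ \inf_x\frac{p_n(x)}{\phi(x)}=\begin{cases}1,&\beta<1/2,\\ \exp\big(-\tfrac9{16}|\gamma|b^2\big),&\beta=1/2,\\ 0,&\beta>1/2.\end{cases}$$

The first rate for $L_n$ cannot be improved, whatever the shape of the tails.

**Theorem 1.3.** *Let $X$ have any density with mean $0$ and variance $1$. Suppose that $\mathbb E|X|^q<\infty$ for some $q>3$ and that $\gamma=\mathbb EX^3\ne0$. Then*

$$\liminf_{n\to\infty}\frac{\sqrt n}{(\ln n)^{3/2}}\,L_n\ge\frac{|\gamma|}6(q-3)^{3/2}.$$

*For every $q>3$, equality holds for some such $X$ that has finite Fisher information and satisfies Assumption 1.1.*

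Thus the rate $\ln n/\sqrt n$ of [14] never extends from $\mathrm{KL}(G\|W_n)$ to $L_n$ for skewed i.i.d. summands. Within the hypotheses of [14], the best order for such summands is $(\ln n)^{3/2}/\sqrt n$. These lower bounds concern $L_n$, and are not lower bounds for the symmetric KL-divergence itself.

The closest methods come from large deviation theory.

- The exponent $1/2$ occurs in the theory of zones of normal attraction of Linnik (1961) [10]. There the tail has to be light enough, whereas here it has to be heavy enough.
- For stretched exponential tails, $nt_n$ is asymptotically the crossover point of Nagaev (1969) [11]. Local theorems for such tails are given by Borovkov and Mogulskii (2006) [6] and Ercolani *et al.* (2019) [9]. The balance between one jump and a Gaussian deviation that underlies (1.6) comes from this literature. Denisov *et al.* (2008) [8] treat the big-jump domain for subexponential laws.
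- Truncation followed by exponential tilting is classical. Berger *et al.* (2024) [2] use it, with an almost monotonicity condition like ours, for intermediate regularly varying tails.

Theorem 1.2 assumes neither regular variation nor subexponentiality, and its proof uses a variable number of jumps. Its threshold also differs in general from the big-jump threshold. For power tails it is $\sqrt{(q-3)n\ln n}$ instead of $\sqrt{(q-2)n\ln n}$, because the jumps only have to offset the Edgeworth correction. We know of no earlier determination of the asymptotics of $L_n$ or $\kappa_n$.

**Paper outline:** Section 2 collects estimates for $p_n/\phi$ in the various ranges. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 proves Corollary 1.1 and Theorem 1.3 and discusses the assumptions. Appendix A proves the estimate for truncated sums.

## 2. Basic Ideas

Let $f_n=\rho^{*n}$, which is continuous for $n\ge2$ when $\rho$ is bounded. We work with

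$$r_n(t)=\frac{f_n(nt)}{g_n(nt)}=\frac{p_n(t\sqrt n)}{\phi(t\sqrt n)}.\tag{2.1}$$

The letters $c,C$ denote positive constants. They may depend on the law of $X$ and on fixed parameters such as $\varepsilon$, but not on $n$ or $t$.

If $n=m_1+\dots+m_N$, the convolution formula can be written as

$$r_n(t)=\mathbb E\prod_{i=1}^N\frac{f_{m_i}(Z_i)}{g_{m_i}(Z_i)}.\tag{2.2}$$

Here $(Z_i)$ consists of independent $\mathcal N(0,m_i)$ variables conditioned to have sum $nt$. It is a Gaussian vector with $\mathbb EZ_i=m_it$ and $\mathrm{Var}(Z_i)\le m_i$.

### 2.1. Local Limit Theorem

We use the following classical results; see [12, Chapters VI and VII] and [3, Theorems 3.1 and 3.2].

**Lemma 2.1.** *The following hold uniformly in $x$.*

1. *If $\rho$ is bounded, then $p_n(x)\to\phi(x)$.*
2. *If also part 2 of Assumption 1.2 holds, then*
$$p_n(x)=\phi(x)\big(1+\lambda n^{1-k/2}H_k(x)\big)+o(n^{1-k/2}).$$
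3. *If $X$ has a density and $\mathbb E|X|^q<\infty$ for a real $q\ge3$, then for certain polynomials $P_j$,*
$$\mathbb P(W_n>x)=\mathbb P(G>x)+\phi(x)\Big(\frac{\mathbb EX^3}{6\sqrt n}(x^2-1)+\sum_{j=2}^{\lfloor q\rfloor-2}\frac{P_j(x)}{n^{j/2}}\Big)+o(n^{1-q/2}).$$

### 2.2. Large Deviations

Let $I(t)=\sup_s(st-K(s))$. Under Assumption 1.1 we have $K(s)\ge\ln c_0+v_0s^2/2$. Hence the convex function $I$ is finite, and so continuous. The supremum is attained, because $K$ is lower semicontinuous.

**Lemma 2.2.** *Under Assumption 1.1, for each $T>0$ we have $f_n(nt)\ge e^{-nI(t)-o(n)}$ uniformly in $|t|\le T$.*

**Proof:** By compactness and the continuity of $I$, it suffices to consider points $z_n\to t\in[-T,T]$. Fix $\varepsilon\in(0,1)$ and let $m=\lceil\varepsilon n\rceil$. The lower bound in Cramér's theorem, which needs no exponential moment [7, Theorem 2.2.3], gives

$$\mathbb P\big(|S_{n-m}/(n-m)-t|<\varepsilon\big)\ge e^{-nI(t)-o(n)}.$$

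On this event $|nz_n-S_{n-m}|\le(T+2)m$ for large $n$. For $|y|\le(T+2)m$ we have $f_m(y)\ge c_0^mg_{mv_0}(y)\ge e^{-Cm}$, with $C$ independent of $\varepsilon$. Therefore

$$f_n(nz_n)=\mathbb Ef_m(nz_n-S_{n-m})\ge e^{-nI(t)-C\varepsilon n-o(n)}.$$

Let $\varepsilon\to0$. ∎

**Lemma 2.3.** *Let Assumption 1.1 and part 1 of Assumption 1.2 hold, and fix $\bar t>0$. For large $n$, we have $r_n(t)\ge1$ whenever $|t|\ge\bar t$.*

**Proof:** Put $h=\rho/\phi$. Then $\ln h\ge-C$ everywhere, and $\ln h\ge c$ outside some interval $[-A,A]$. Apply Jensen's inequality to (2.2) with all $m_i=1$. For a sufficiently large $T$, independent of $n\ge 2$,

$$\ln r_n(t)\ge n\,\mathbb E\ln h(Z_1)\ge n\big(c-(c+C)\mathbb P(|G|\ge|t|-A)\big)\ge0,\qquad|t|\ge T.$$

Next, $I(t)<t^2/2$ for $t\neq0$. This is clear if the supremum defining $I(t)$ is attained at $s=0$. Otherwise $I(t)=st-K(s)<st-s^2/2\le t^2/2$. Lemma 2.2 and the continuity of $I$ now cover $\bar t\le|t|\le T$. ∎

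### 2.3. A Core Estimate for Truncated Sums

Let $f_{m,R}$ be the $m$-fold convolution of $\rho1_{(-\infty,R]}$, and put $r_{m,R}(w)=f_{m,R}(mw)/g_m(mw)$. Then $r_m\ge r_{m,R}$. The next lemma, proved in Appendix A, is a Cramér-type estimate that is uniform in the truncation level.

**Lemma 2.4.** *Let $\rho$ be bounded and let part 2 of Assumption 1.2 hold. Given $\alpha\in(0,\delta]$, $\eta\in(0,1]$ and $\Gamma<\infty$, there are $C$ and $u_0>0$ with the following property. Suppose that $w\ge0$, $R>0$ and*

$$\max\{w,\ 1/R,\ m^{-1/2}\}\le u\le u_0.\tag{2.3}$$

*Suppose also that $\bar w=w+\eta u$ satisfies*

$$\mathbb E\big[|X|^{k+\alpha}e^{\bar wX^+};X\le R\big]\le\Gamma,\qquad\sup_{z\le R}\rho(z)e^{\bar wz^+}\le\Gamma.\tag{2.4}$$

*Then*

$$\big|\ln r_{m,R}(w)-\lambda mw^k\big|\le C\big(mu^{k+\alpha}+u^{k-2}\big).\tag{2.5}$$

For $R=1/u$, condition (2.4) holds automatically with $\alpha=\delta$, $\eta=1$ and a fixed $\Gamma$, since $\bar wR\le2$. As $u^{k-2}\le mu^k$, we obtain

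$$r_{m,1/u}(w)\ge e^{-Cmu^k}\qquad\text{if }w\ge0\text{ and }\max\{w,m^{-1/2}\}\le u\le u_0.\tag{2.6}$$

Now take $m=n$, $w=t$, $u=\max\{t,n^{-1/2}\}$ and $R=1/u$. For $t\ge n^{-1/2}$ the error in (2.5) is $Cnt^k(t^\delta+1/(nt^2))$. Hence for every $\varepsilon\in(0,1)$ there are $A,\bar t,C>0$ such that, for large $n$,

$$\ln r_n(t)\ge\begin{cases}-Cn^{1-k/2},&0\le t\le A/\sqrt n,\\ (\lambda-\varepsilon|\lambda|)\,nt^k,&A/\sqrt n\le t\le\bar t.\end{cases}\tag{2.7}$$

## 3. The Proof of Theorem 1.1

Write $\kappa=\min\{1,\sigma,\tau\}$.

### 3.1. The Upper Bound

Suppose that $p_n\ge c_ng_{v_n}(\cdot-\mu_n)$ along a subsequence, with $c_n\to c>0$. Then $c\le1$ and $c_n(\mu_n^2+v_n)\le\mathbb EW_n^2=1$. So $\mu_n$ is bounded, and we may assume that $v_n\to v$.

A translate of $g_{v_n}$ dominates a positive multiple of $g_{v'}$ for each $v'<v_n$. Hence $v\le\tau^2$. Integrating the minorant against $e^{s\sqrt n\,x}$ gives

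$$nK(s)\ge\ln c_n+s\sqrt n\,\mu_n+nv_ns^2/2,$$

so $v\le\sigma^2$. Evaluating the minorant at $\mu_n$ and using Lemma 2.1(1) gives $c^2\le v$. Thus $c\le\kappa$, and $\limsup\kappa_n\le\kappa$.

### 3.2. The Lower Bound

Fix $0<v<\kappa^2$ and $\varepsilon\in(0,1)$. It suffices to show that, for large $n$,

$$p_n(x)\ge\frac{1-\varepsilon}{\sqrt{2\pi}}\,e^{-x^2/(2v)}=(1-\varepsilon)\sqrt v\,g_v(x),\qquad x\in\mathbb R.\tag{3.1}$$

Choose $A\ge1$ with $A^{-2}\ln3\le(1/v-1)/2$. By Lemma 2.1(1), there is an integer $m_0\ge2$ such that $p_m\ge\phi/2$ on $[-2A-1,2A+1]$ for $m\ge m_0$. Put $\bar t=A/\sqrt{m_0}$ and $t=x/\sqrt n$. We consider four ranges.

1. **$|x|\le2A$.** Here (3.1) follows from Lemma 2.1(1), as $v<1$.

2. **$2A\le|x|\le\bar t\sqrt n$.** Let $N=\lfloor x^2/A^2\rfloor$, and split $n$ into $N$ parts $m_i\in\{\lfloor n/N\rfloor,\lceil n/N\rceil\}$. Then $m_0\le m_i\le2n/N\le4A^2/t^2$. So the $i$th factor in (2.2) is at least $1/2$ when $|Z_i-m_it|\le\sqrt{m_i}$.

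   Šidák's inequality [13] states that $\mathbb P(|Y_i|\le d_i\text{ for all }i)\ge\prod_i\mathbb P(|Y_i|\le d_i)$ for every centered Gaussian vector $Y$. Since $\mathbb P(|G|\le1)>2/3$, we get $r_n(t)\ge3^{-N}\ge e^{-x^2(1/v-1)/2}$. This implies (3.1).

3. **$|t|\ge T$, for a large constant $T$.** Choose $v<v'<v''$, $m$ and $c$ with $p_m\ge cg_{v''}$. Writing $n=im+j$ with $0\le j<m$, we have $f_n\ge c^ic_0^jg_{imv''+jv_0}$. For large $n$ this gives $p_n(x)\ge e^{-Cn}e^{-x^2/(2v')}$. Hence (3.1) holds if $T^2(1/v-1/v')\ge2C$.

4. **$\bar t\le|t|\le T$.** Since $K(s)\ge\kappa^2s^2/2$, we have $I(t)\le t^2/(2\kappa^2)$. Lemma 2.2 gives (3.1), because $v<\kappa^2$.

### 3.3. The Remaining Proof

The nonnegative function $\rho-c_0g_{v_0}$ has mass $1-c_0$ and first moment zero. Two applications of Jensen's inequality give

$$\mathbb Ee^{sX}\ge c_0e^{v_0s^2/2}+1-c_0\ge e^{c_0v_0s^2/2}.$$

So $\sigma^2\ge c_0v_0$. Also $\tau^2\ge v_0\ge c_0v_0$ and $1=\mathbb EX^2\ge c_0v_0$. Thus $\kappa\ge\sqrt{c_0v_0}$.

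Finally, suppose that $x^{-2}\ln\rho(x)\to-1/(2v_\pm)$ as $x\to\pm\infty$, where $v_\pm\in[v_0,\infty]$. By reflection, assume $v_+\le v_-$. Then $\tau^2\ge v_+$. For every finite $v>v_+$ we have $\rho\le Cg_v$ on $[0,\infty)$, so $K(s)\le C+vs^2/2$ for $s>0$. Hence $\sigma^2\le v_+\le\tau^2$. ∎

## 4. The Proof of Theorem 1.2

Assumptions 1.1 and 1.2 hold throughout this section. In Sections 4.1–4.3 we suppose that $\lambda<0$, and write $V=V_+$ and $t_n=t_n^+$. We show that $\ln r_n(t)$ follows $\lambda nt^k$ until just before $t_n$, and is nonnegative from just after $t_n$.

### 4.1. The Threshold

For $y\ge2y_0$, part 3 of Assumption 1.2 gives

$$\mathbb E|X|^{k+\delta}\ge\int_{y/2}^yz^{k+\delta}\rho(z)\,dz\ge B^{-1}(y/2)^{k+1+\delta}\rho(y).$$

After enlarging $y_0\ge1$, we therefore have

$$\rho(y)=y^{-k-1}e^{-V(y)},\qquad V(y)\ge\tfrac\delta2\ln y,\qquad y\ge y_0.\tag{4.1}$$

We claim that

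$$t_n\to0,\qquad nt_n^2\to\infty.\tag{4.2}$$

If $\inf_yV(y)/y>0$, then $\mathbb Ee^{sX}<\infty$ for small $s>0$. Taylor's formula then gives $\mathbb Ee^{sX}=e^{s^2/2}+\lambda s^k+o(s^k)$ as $s\downarrow0$, which contradicts $K(s)>s^2/2$. So $\inf_yV(y)/y=0$, and $t_n\to0$.

Next choose $z_n$ with $V(z_n)/z_n+z_n/(2n)\le2t_n$. Since $V\ge1$, we have $z_n\ge1/(2t_n)\to\infty$. The arithmetic-geometric mean inequality gives $2nt_n^2\ge V(z_n)\to\infty$. This proves (4.2).

We also record that, by (1.6),

$$V(z)\ge z\Big(t_n-\frac z{2n}\Big),\qquad z>0.\tag{4.3}$$

### 4.2. Below the Threshold

**Proposition 4.1.** *Fix $\varepsilon\in(0,1/2)$ and let $t=(1-\varepsilon)t_n$. Then $\ln r_n(t)\sim\lambda nt^k$.*

**Proof:** Put $R_0=\varepsilon nt_n<nt$ and $a=nt_n^k$. Separating the largest summand in the convolution integral gives

$$f_{n,R_0}(nt)\le f_n(nt)\le f_{n,R_0}(nt)+I_1+I_2,\tag{4.4}$$

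where

$$I_1=n\int_{R_0}^{nt}\rho(y)f_{n-1,y}(nt-y)\,dy,\qquad I_2=n\sup_{y\ge nt}\rho(y).$$

We apply Lemma 2.4 with $u=t_n$ and $\eta=\varepsilon/4$ to the triples

$$(m,R,w)=(n,R_0,t)\quad\text{and}\quad(m,R,w)=\Big(n-1,\ y,\ \frac{nt-y}{n-1}\Big),\quad R_0\le y\le nt.$$

Condition (2.3) holds for large $n$ by (4.2). For the first triple, $\bar w=(1-3\varepsilon/4)t_n$. For the second, $\bar w\le(1-\varepsilon/2)t_n-y/n$ when $n$ is large. In both cases

$$\bar w\le\Big(1-\frac\varepsilon4\Big)\Big(t_n-\frac R{2n}\Big).$$

By (4.3) and (4.1), it follows that

$$\rho(z)e^{\bar wz}\le z^{-k-1}e^{-\varepsilon V(z)/4}\le z^{-k-1-\varepsilon\delta/8},\qquad y_0\le z\le R.$$

So (2.4) holds with $\alpha=\varepsilon\delta/16$ and with $\Gamma$ independent of $n$ and $y$. By (4.2), the error in (2.5) is $o(a)$. We now treat the three terms in (4.4).

1. **The main term.** The first triple gives $\ln r_{n,R_0}(t)=\lambda nt^k+o(a)$.

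2. **Upper bound of $I_1$.** The second triple and the inequality $g_{n-1}\le2g_n$ give
$$f_{n-1,y}(nt-y)\le2e^{Ca}g_n(nt)\,e^{ty-y^2/(2n)}.$$
For $y\ge R_0$, (4.3) gives
$$\rho(y)e^{ty-y^2/(2n)}\le y^{-k-1}e^{-\varepsilon t_ny}\le y^{-k-1}e^{-\varepsilon^2nt_n^2}.$$
Hence $I_1/g_n(nt)\le Cn(nt_n)^{-k}e^{Ca-\varepsilon^2nt_n^2}$.

3. **Upper bound of $I_2$.** We have $I_2\le Bn\rho(nt)$, and (4.3) gives $V(nt)\ge nt^2/2+\varepsilon^2nt_n^2$. Since $nt\ge\sqrt n$ for large $n$, we get $I_2/g_n(nt)\le Cn(nt_n)^{-k}e^{-\varepsilon^2nt_n^2}$.

For large $n$ we have $n(nt_n)^{-k}=a(nt_n^2)^{-k}\le a$ and $r_{n,R_0}(t)\ge e^{-Ca}$. Therefore

$$0\le\ln r_n(t)-\ln r_{n,R_0}(t)\le Ca\,e^{Ca-\varepsilon^2nt_n^2}.$$

The right side is $o(a)$, because $a=o(nt_n^2)$ and $nt_n^2\to\infty$. ∎

### 4.3. Above the Threshold

For an irregular tail, the best jump size in (1.6) may be much smaller than $nt_n$. We therefore allow several jumps of that size.

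**Proposition 4.2.** *Fix $\varepsilon\in(0,1)$. For large $n$, we have $r_n(t)\ge1$ for all $t\ge(1+\varepsilon)t_n$.*

**Proof:** By Lemma 2.3 we may assume that $t\le\bar t$, where the small constant $\bar t\le\frac12\min\{1,u_0\}$ is chosen below and $u_0$ is as in (2.6). Put $t'=(1+\varepsilon/2)t_n$ and $\eta=\varepsilon/16$. Then $t'\le(1-4\eta)t$.

**Step 1: the size of the jumps.** Choose $y'$ with $V(y')\le t'y'-y'^2/(2n)$. Then $1/t'\le y'\le2nt'$. In particular $y'\to\infty$ and $t'y'\ge V(y')\to\infty$.

Set $y=\min\{y',nt'\}$. By (4.2), $t'y\to\infty$, so $ty\to\infty$ uniformly in $t$. We have $y\le y'\le2y$, and the function $z\mapsto t'z-z^2/(2n)$ is at least as large at $y$ as at $y'$. Hence (4.1) and part 3 of Assumption 1.2 give

$$\rho(z)\ge B^{-1}\rho(y')\ge c\,y^{-k-1}e^{-t'y+y^2/(2n)},\qquad(1-\eta)y\le z\le y.\tag{4.5}$$

**Step 2: the number of jumps.** Put $a=nt^k$ and

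$$j=\max\big\{1,\ \lfloor\min\{a,\ \eta nt/y\}\rfloor\big\}.$$

Then $j\le n/2$, $jy\le nt$ and $(j-1)y\le\eta nt$.

In the convolution integral for $f_n(nt)$ we keep two kinds of configurations. In the first, all summands are at most $1/(2t)$. In the second, $j$ summands lie in $[(1-\eta)y,y]$ and the others are at most $1/(2t)$. For large $n$ we have $(1-\eta)y>1/(2t)$. So the two kinds are disjoint, as are the $\binom nj$ choices of the large summands.

By (2.6) with $u=2t$, the first kind contributes at least $e^{-Ca}$ to $r_n(t)$.

For the second kind, let $Y\in[(1-\eta)jy,jy]$ be the sum of the large summands, and let $m=n-j$. Then $0\le(nt-Y)/m\le2t$. For $0\le z\le nt$ we also have

$$\frac{g_m(z)}{g_n(z)}\ge e^{-z^2j/(2nm)}\ge e^{-j}.$$

So (2.6) yields

$$\frac{f_{m,1/(2t)}(nt-Y)}{g_n(nt)}\ge e^{-Ca-j}\,e^{tY-Y^2/(2n)}\ge e^{-Ca-j}\,e^{(1-\eta)jty-j^2y^2/(2n)}.$$

We integrate over the large summands, using (4.5) and $\binom nj\ge(n/j)^j$. The second kind contributes at least

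$$e^{-Ca}\Big[\frac{cn}{jy^k}\exp\Big((1-\eta)ty-t'y-\frac{(j-1)y^2}{2n}\Big)\Big]^j\ge e^{-Ca}\Big[\frac aj\cdot\frac{c\,e^{2\eta ty}}{(ty)^k}\Big]^j.$$

Since $ty\to\infty$, we conclude that for large $n$

$$r_n(t)\ge e^{-Ca}\Big(1+\Big[\frac aj\,e^{\eta ty}\Big]^j\Big).\tag{4.6}$$

Here $C$ comes from (2.6) and does not depend on $\bar t$.

**Step 3: conclusion.** If $a\le1$, then $j=1$ and $e^{Ca}\le1+ae^C$. So (4.6) gives $r_n(t)\ge1$ once $\eta ty\ge C$.

If $a>1$, then $\frac12\min\{a,\eta nt/y\}\le j\le a$, and (4.6) gives

$$\ln r_n(t)\ge-Ca+\eta jty\ge a\Big(-C+\frac\eta2\min\{ty,\ \eta\,\bar t^{\,2-k}\}\Big).$$

This is nonnegative if $\bar t$ is small enough and $n$ is large. ∎

### 4.4. The Remaining Proof

Replacing $X$ by $-X$ preserves the assumptions and changes $\lambda$ to $(-1)^k\lambda$. So the preceding results apply to each deficient sign. On the half-line of a sign that is not deficient, (2.7) and Lemma 2.3 give $r_n(t)\ge1$ for $|t|\ge A/\sqrt n$.

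**No deficient sign.** In this case $p_n\ge\phi$ outside a fixed interval for large $n$. Enlarge the interval so that it contains the minimizers of $H_k$. The minimum is negative, because $\mathbb EH_k(G)=0$. Part 2 of the theorem now follows from Lemma 2.1(2).

From now on, some sign is deficient and $t_n$ is as in the theorem. Put $\omega_n=|\lambda|t_n^{k-2}$. By (4.2), $\omega_n\to0$ and $n^{1-k/2}=o(\omega_n)$.

**Asymptotics of $L_n$.** Fix $\varepsilon\in(0,1/2)$. By (2.7), Proposition 4.2 and the observation above, for large $n$ and all real $t$,

$$\ln r_n(t)\ge-(1+\varepsilon)|\lambda|\,n|t|^k\,1_{\{|t|\le(1+\varepsilon)t_n\}}-Cn^{1-k/2}.\tag{4.7}$$

Together with Proposition 4.1, this gives

$$(1-\varepsilon)^k-o(1)\le\frac{L_n}{|\lambda|nt_n^k}\le(1+\varepsilon)^{k+1}+o(1).$$

Let $\varepsilon\to0$.

**Upper bound of $1-\kappa_n$.** By (4.7),

$$p_n(x)\ge\phi(x)\exp\big(-(1+\varepsilon)^{k-1}\omega_nx^2-Cn^{1-k/2}\big),\qquad x\in\mathbb R.$$

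The right side is a Gaussian function of mass $1-((1+\varepsilon)^{k-1}+o(1))\omega_n$. Hence $\limsup(1-\kappa_n)/\omega_n\le1$.

**Lower bound of $1-\kappa_n$.** Take Gaussian minorants of $p_n$ with masses $c_n\ge\kappa_n-\omega_n^2$. Write them as $\phi e^{Q_n}$, where $Q_n$ is a polynomial of degree at most two. The upper bound and Lemma 2.1(2) give

$$\int_{-1}^1|1-e^{Q_n}|\,\phi\le\int_{-1}^1|\phi-p_n|+(1-c_n)=O(\omega_n).$$

We have $|1-e^z|\ge\frac12\min\{1,|z|\}$ for real $z$. Let $\|\cdot\|$ be the supremum norm on $[-1,1]$. Equivalence of norms on quadratic polynomials gives $\int_{-1}^1\min\{1,|Q_n|\}\ge c\min\{1,\|Q_n\|\}$. So the coefficients of $Q_n$ are $O(\omega_n)$.

Every subsequence therefore has a further subsequence along which $Q_n(x)/\omega_n\to a_0+a_1x+a_2x^2$ coefficientwise. Since $Q_n(0)\le\ln r_n(0)=o(\omega_n)$, we have $a_0\le0$.

Let $x_n=\pm(1-\varepsilon)t_n\sqrt n$, with a deficient sign that attains $t_n$. Proposition 4.1 gives

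$$Q_n(x_n)\le-\big((1-\varepsilon)^{k-2}+o(1)\big)\,\omega_nx_n^2.$$

As $|x_n|\to\infty$ and $\varepsilon$ is arbitrary, $a_2\le-1$. Evaluating the Gaussian integral, we find

$$c_n=\mathbb Ee^{Q_n(G)}=1+(a_0+a_2+o(1))\,\omega_n\le1-(1-o(1))\,\omega_n.$$

Thus $\liminf(1-\kappa_n)/\omega_n\ge1$, and Theorem 1.2 is proved. ∎

## 5. Some Remarks on Rate Improvement

### 5.1. Explicit Rates

**Proof of Corollary 1.1:** In both cases $K(s)=\infty$ for $s\ne0$, $\rho/\phi\to\infty$ at $\pm\infty$, and a moment of order above three is finite. So Assumption 1.2 holds with $k=3$ and $\lambda=\gamma/6$, and exactly one sign is deficient. The infimum defining $t_n$ may be restricted to $y\ge1/(2t_n)$, which tends to infinity.

In the first case, $V(y)\sim(q-3)\ln y$. The choice $y=\sqrt{(q-3)n\ln n}$ gives $t_n\le(1+o(1))\sqrt{(q-3)\ln n/n}$. So only $y\ge n^{1/2-o(1)}$ need be considered, and for these

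$$\frac{V(y)}y+\frac y{2n}\ge\sqrt{\frac{2V(y)}n}\ge(1-o(1))\sqrt{\frac{(q-3)\ln n}n}.$$

In the second case, $V(y)\sim by^\beta$. The function $by^{\beta-1}+y/(2n)$ is minimized at $y=(2b(1-\beta)n)^{1/(2-\beta)}$. Hence $t_n\sim C_{b,\beta}\,n^{-(1-\beta)/(2-\beta)}$.

Theorem 1.2 gives the stated asymptotics. The critical constant follows from $C_{b,1/2}^3=27b^2/8$. ∎

For general $k$, under the hypotheses of Theorem 1.2(1), the same computation gives the critical exponent $\beta=(k-2)/(k-1)$.

### 5.2. The Best Rate for Skewed Summands

**Proof of Theorem 1.3:** By reflection, assume $\gamma<0$. Let $x=\sqrt{(q-3)\ln n}$. Then $n^{1-q/2}=\sqrt{2\pi}\,\phi(x)/\sqrt n$ and $\mathbb P(G>x)\sim\phi(x)/x$. Lemma 2.1(3) gives

$$e^{-L_n}\le\frac{\mathbb P(W_n>x)}{\mathbb P(G>x)}=1-(1+o(1))\frac{|\gamma|x^3}{6\sqrt n}.$$

This is the lower bound.

For equality, take a smooth positive density that is proportional to $|x|^{-q-1}(\ln|x|)^{-2}$ for large $|x|$ and has nonzero third central moment. Standardize it. It has finite Fisher information and a finite $q$th moment, and it satisfies Assumption 1.1. Corollary 1.1(1) applies to it. ∎

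Without skewness the rate can be faster. For the Laplace law of variance one, $K(s)=-\ln(1-s^2/2)$ when $s^2<2$, and $K(s)=\infty$ otherwise. Here $k=4$, $\lambda=1/8$ and $\min H_4=-6$. Theorem 1.2(2) gives $L_n\sim3/(4n)$.

### 5.3. Discussion of the Assumptions

Part 1 of Assumption 1.2 is close to necessary for $L_n\to0$. If $K(s)<s^2/2$ for one $s$, then $L_n\ge cn$ by (1.5).

The same conclusion holds if $\limsup_{x\to+\infty}\rho(x)/\phi(x)<1$, and likewise at $-\infty$. Indeed, if $\rho\le(1-c)\phi$ on $[A,\infty)$, then for large $s$

$$e^{K(s)-s^2/2}\le e^{sA-s^2/2}+1-c<1.$$

Theorem 1.2 does not cover the borderline cases, such as $K(s)=s^2/2$ at some $s\neq0$. Nor does it cover laws whose finite integer moments all agree with those of $G$. Theorem 1.1 applies to all of these under Assumption 1.1.

Finally, the two halves of the symmetric KL-divergence cannot both be made pointwise. The argument for (1.5), applied in both directions, gives

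$$D_\infty(G\|W_n)+D_\infty(W_n\|G)\ge n\,\sup_s|K(s)-s^2/2|.$$

The supremum is positive unless $X$ is Gaussian. A related observation appears in [5, Section 4].

## Appendix A. The Proof of Lemma 2.4

All constants below depend only on the law of $X$ and on $\alpha,\eta,\Gamma$. Note that $\bar w\le2u$.

**Step 1: the truncated Laplace transform.** For $0\le\operatorname{Re}z\le\bar w$, put $M(z)=\mathbb E[e^{zX};X\le R]$ and $P(z)=z^2/2+\lambda z^k$. By (2.4), $M$ has $k$ continuous derivatives on this closed strip. The inequality $|e^{zy}-1|\le2|zy|^\alpha e^{\bar wy^+}$ and the bound $1/R\le u$ give

$$|M^{(k)}(z)-M^{(k)}(0)|\le2\Gamma|z|^\alpha,\qquad|M^{(j)}(0)-\mathbb EX^j|\le Cu^{k+\alpha-j}\quad(0\le j\le k).$$

The $j$th derivative of $e^P$ at zero is $\mathbb EX^j$ for $j\le k$. By Taylor's formula,

$$|(M-e^P)^{(j)}(z)|\le C(u+|z|)^{k+\alpha-j},\qquad|z|\le1,\quad j=0,1,2.$$

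Choose a small $\theta_0>0$, and then $u_0\le\theta_0/2$. On the part of the strip where $|z|\le2\theta_0$, define $F=P+\ln(Me^{-P})$ using the principal logarithm. Then $M=e^F$ and

$$|(F-P)^{(j)}(z)|\le C(u+|z|)^{k+\alpha-j},\qquad j=0,1,2,\tag{A.1}$$

$$|F''(z)-1|\le C(u+|z|)^{k-2}\le\tfrac12.\tag{A.2}$$

**Step 2: the saddle point.** We have $F'(0)=\mathbb E[X\mid X\le R]\le0\le w$. If $u_0$ is small, we also have $F'(\bar w)\ge w+\eta u-Cu^{k-1}>w$. So $F'(s)=w$ for some $s\in[0,\bar w]$, and (A.1) gives $|s-w|\le Cu^{k-1}$. Since $2k-2\ge k+\alpha$,

$$F(s)-sw+\frac{w^2}2=\frac{(s-w)^2}2+\lambda s^k+O(u^{k+\alpha})=\lambda w^k+O(u^{k+\alpha}).\tag{A.3}$$

The tilted density $\tilde\rho(y)=\rho(y)e^{sy-F(s)}1_{\{y\le R\}}$ has mean $w$ and variance $F''(s)\le3/2$. It is bounded by $2\Gamma$ if $u_0$ is small. Let $\psi(\theta)=\int e^{i\theta(y-w)}\tilde\rho(y)\,dy$. Plancherel's theorem gives $\int|\psi|^2\le4\pi\Gamma$. Since $m\ge u_0^{-2}\ge2$, Fourier inversion yields

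$$r_{m,R}(w)=e^{m(F(s)-sw+w^2/2)}\sqrt{\frac m{2\pi}}\int_{\mathbb R}\psi(\theta)^m\,d\theta.\tag{A.4}$$

**Step 3: the Fourier integral.** For $|\theta|\le\theta_0$, (A.2) gives $\psi(\theta)=e^{-\theta^2/2+\Delta(\theta)}$, where

$$|\Delta(\theta)|\le\min\{\theta^2/4,\ C\theta^2(u+|\theta|)^{k-2}\}.$$

Hence $|\psi^m-e^{-m\theta^2/2}|\le m|\Delta|e^{-m\theta^2/4}$, and

$$\sqrt m\int_{|\theta|\le\theta_0}|\psi^m-e^{-m\theta^2/2}|\,d\theta\le C(u+m^{-1/2})^{k-2}\le Cu^{k-2}.$$

For $|\theta|>\theta_0$, write $|\psi(\theta)|=\int\cos(\theta y-\xi)\tilde\rho(y)\,dy$ with a suitable real $\xi$. By Chebyshev's inequality, $\tilde\rho$ gives mass at least $1/2$ to $[w-2,w+2]$.

Consider the subset of this interval on which $\cos(\theta y-\xi)>1-c$. Its Lebesgue measure tends to zero with $c$, uniformly in $|\theta|>\theta_0$, $\xi$ and $w$. Since $\tilde\rho\le2\Gamma$, its mass is at most $1/4$ for a fixed small $c$. Thus $|\psi(\theta)|\le1-c/4$, and

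$$\sqrt m\int_{|\theta|>\theta_0}|\psi|^m\,d\theta\le4\pi\Gamma\sqrt m\,(1-c/4)^{m-2}\le Cm^{1-k/2}\le Cu^{k-2}.$$

The same final bound holds with $e^{-m\theta^2/2}$ in place of $|\psi|^m$. Therefore $\sqrt{m/(2\pi)}\int\psi^m=1+O(u^{k-2})$. Substituting this and (A.3) into (A.4) proves (2.5) for small $u_0$. ∎

## References

[1] A. R. Barron, Entropy and the central limit theorem, *Ann. Probab.* 14 (1986), 336–342.

[2] Q. Berger, M. Birkner, L. Yuan, Collective vs. individual behaviour for sums of i.i.d. random variables: appearance of the one-big-jump phenomenon, *Ann. Fac. Sci. Toulouse Math.* 33 (2024), 1413–1485.

[3] S. G. Bobkov, G. P. Chistyakov, F. Götze, Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem, *Ann. Probab.* 41 (2013), 2479–2512.

[4] S. G. Bobkov, G. P. Chistyakov, F. Götze, Rényi divergence and the central limit theorem, *Ann. Probab.* 47 (2019), 270–323.

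[5] S. G. Bobkov, F. Götze, Central limit theorem for Rényi divergence of infinite order, arXiv:2402.02259 (2024).

[6] A. A. Borovkov, A. A. Mogulskii, Integro-local and integral theorems for sums of random variables with semiexponential distributions, *Sibirsk. Mat. Zh.* 47 (2006), no. 6.

[7] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[8] D. Denisov, A. B. Dieker, V. Shneer, Large deviations for random walks under subexponentiality: the big-jump domain, *Ann. Probab.* 36 (2008), 1946–1991.

[9] N. M. Ercolani, S. Jansen, D. Ueltschi, Singularity analysis for heavy-tailed random variables, *J. Theoret. Probab.* 32 (2019), 1–46.

[10] Yu. V. Linnik, Limit theorems for sums of independent variables taking into account large deviations I, II, *Teor. Veroyatnost. i Primenen.* 6 (1961), 145–163, 377–391.

[11] A. V. Nagaev, Integral limit theorems taking large deviations into account when Cramér's condition does not hold I, II, *Theory Probab. Appl.* 14 (1969), 51–64, 193–208.

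[12] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[13] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967), 626–633.

[14] L.-Q. Yao, S.-H. Liu, Symmetric KL-divergence by Stein's method, arXiv:2401.11381 (2024).
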